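\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{\bf A Direct Proof of the Model Selection Guarantee for the Ising Model
with Misclassified States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{SH} that $\ell_1$-regularized
logistic regression identifies the strong edges of an Ising model, and no false
ones, when the states are slightly misclassified. The proof works with the
estimator itself, using its optimality conditions, Hoeffding's inequality and one
inequality for $\tanh$. It lowers the required sample size from order
$d^3\log p$ to order $d^2\log p$. The original statement omits an upper bound on
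the tuning parameter that its proof uses. We make such a bound explicit, cover
every value the original argument reaches, and show by an example on eight nodes
that the statement is false without one.
\end{abstract}

\section{Introduction}

This paper simplifies the theory of neighborhood selection for binary networks
whose node values may be recorded incorrectly. Our subject is Extended Theorem~1
of \citet{SH}, which carries the guarantee of \citet{RWL} over to misclassified
data.

An Ising model describes the conditional dependence among $p$ binary variables
through a graph, here of maximum degree $d$. The method of \citet{RWL} estimates
this graph by a penalized logistic regression of each node on the others. When
states are flipped at random, as can happen in thresholded brain imaging data,
these regressions are misspecified. Sinclair and Hooker show that the method
tolerates this provided the expected score stays small.

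Their proof adapts one lemma of \citet{RWL} and imports the rest of that
argument, which has three stages. The eigenvalue and incoherence assumptions are
transferred from the population information matrix to the sample matrix. An
auxiliary estimator, restricted to the true neighborhood, is confined to a small
ball so that a Taylor remainder can be bounded. That estimator is then completed
to a primal-dual witness.

\citet{LST} and \citet{LSRC} develop selection theory for general losses. The
proof of the latter keeps the restricted estimator and its localization, and
places its assumptions on the sample Hessian. \citet{Bach10} uses
self-concordance to treat well-specified logistic regression with a fixed design.
For other estimators, \citet{JJR} obtain a sample size of order $d^2\log p$ from
clean data, and \citet{GKK} correct for known flip probabilities.

Our proof has none of the three stages. It combines two existing ideas. One is
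the argument of \citet[Lemmas 6.1 and 6.2]{GB} for the noiseless linear Lasso,
which tests the optimality conditions against the part of the error orthogonal to
the true variables. The other is the observation of \citet[Appendix B]{Bach14}
that the Taylor remainder of the logistic gradient is bounded globally by that of
the loss; our Lemma is a symmetrized, coordinatewise version. What we add is that
together they give a \emph{linear} inequality for a single residual, which
collects misclassification, sampling error and nonlinearity. Solving this
inequality proves the theorem, and only the population matrix is ever inverted.

Section~\ref{model} sets up the model and states the theorem.
Section~\ref{range} explains why the tuning parameter must be bounded above. The
theorem is proved in Appendix~\ref{appA}. Appendix~\ref{appB} contains the
counterexample, on which the proof does not depend.

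\section{The Model and Its Selection Guarantee}\label{model}

\subsection{Ising Model with Misclassification}

Let $G=(V,E)$ have $p$ nodes and maximum degree $d\ge1$, and let $N(r)$ be the
neighborhood of node $r$. The true states $x\in\{-1,1\}^p$ have distribution
\[
P_{\theta^*}(x)\propto\exp\Big\{\sum_{(s,t)\in E}\theta^*_{st}x_sx_t\Big\},
\]
where $\theta^*_{st}\neq0$ exactly on $E$. The recorded vector $\tilde x$ results
from flipping each $x_s$ independently with probability $\gamma_s$. We observe
$n$ independent copies of $\tilde x$, and write $\En$ for the sample average and
$\E$ for the expectation.

\subsection{Neighborhood Selection by $\ell_1$-regularized Regression}

For a node $r$, put $z=\tilde x_{\setminus r}$. The estimator is a solution of
\begin{equation}\label{lasso}
\min_{\theta\in\mathbb{R}^{p-1}}\ \ell_r(\theta)+\lambda_n\|\theta\|_1,
\qquad
\ell_r(\theta)=\En\big[\log(2\cosh\ip{\theta}{z})-\tilde x_r\ip{\theta}{z}\big],
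\end{equation}
and its support is the estimated neighborhood $\hat N(r)$. A solution exists
because the logistic loss $\ell_r$ is continuous and nonnegative. The derivatives
of the loss are
\begin{equation}\label{derivs}
\nabla\ell_r(\theta)=\En\big[(\tanh\ip{\theta}{z}-\tilde x_r)z\big],
\qquad
\nabla^2\ell_r(\theta)=\En\big[\sech^2\ip{\theta}{z}\,zz^T\big].
\end{equation}

\subsection{Theoretical Guarantee}

With $\theta^*_{\setminus r}=(\theta^*_{rt})_{t\ne r}$, define
\[
W_r=\nabla\ell_r(\theta^*_{\setminus r}),\qquad
Q^n_r=\nabla^2\ell_r(\theta^*_{\setminus r}).
\]
The misclassified score and information of \citet{SH} are
\[
S_{max}=\max_{r\in V}\|\E W_r\|_\infty,\qquad Q_r=\E Q^n_r,
\]
where the sign is chosen to make $Q_r$ positive semidefinite.

We use their three assumptions unchanged, and list them in
Appendix~\ref{assump}. The first provides eigenvalue bounds $C_{min}$ and
$D_{max}$, the second provides an incoherence parameter $\alpha\in(0,1]$, and the
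third limits $S_{max}$. Throughout,
\[
a=\frac{\alpha}{2-\alpha},\qquad\text{so that } 0<a\le\alpha\le1 .
\]

\noindent\textbf{Theorem 1.} {\itshape Assume $(\tilde A1)$--$(\tilde A3)$, and
set $L=(200/(a\alpha C_{min}))^2$ and $K=a^2/500$. If $n>Ld^2\log p$, then the
interval
\begin{equation}\label{window}
\frac{16}{a}\left(\sqrt{\frac{\log p}{n}}+\frac{S_{max}}{4}\right)
\ \le\ \lambda_n\ \le\ \frac{\alpha C_{min}}{10d}
\end{equation}
is nonempty. For any $\lambda_n$ in it, put
$\tilde\lambda_n=\lambda_n-4S_{max}/a$. With probability at least
$1-2\exp(-K\tilde\lambda_n^2n)$, the following hold at all nodes $r$
simultaneously.
\begin{itemize}
\item[(a)] Problem \eqref{lasso} has exactly one solution.
\item[(b)] $\hat N(r)\subseteq N(r)$, and $\hat N(r)$ contains every $t$ with
$|\theta^*_{rt}|\ge 2\sqrt d\,\lambda_n/C_{min}$.
\end{itemize}}

The proof is given in Appendix~\ref{appA}.

The lower bound on $\lambda_n$ and the form of the probability are those of
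Extended Theorem~1. That theorem has $d^3$ where we have $d^2$, and $10$ where
(b) has $2$. We use $D_{max}$ and $(\tilde A3)$ only to check that
\eqref{window} is nonempty.

\section{Range of the Tuning Parameter}\label{range}

As printed, Extended Theorem~1 allows any $\lambda_n$ above the left endpoint of
\eqref{window}. Its proof, however, sets $\lambda_n$ equal to that endpoint and
derives
\[
\lambda_nd<\frac{32}{400}\,\frac{aC_{min}^2}{D_{max}} .
\]
It then calls on Lemma~4 of \citet{RWL}, which assumes
$\lambda_nd\le aC_{min}^2/(100D_{max})$. Since $a\le\alpha$ and
$C_{min}\le D_{max}$, either inequality implies our upper bound. Theorem~1
therefore covers every tuning parameter reached by the original argument. Upper
bounds of the same kind appear explicitly in \citet{Bach10} and \citet{LSRC}.

The statement with no upper bound is false, even when nothing is misclassified.

\medskip
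\noindent\textbf{Proposition.} {\itshape There are an Ising model on eight nodes,
satisfying $(\tilde A1)$--$(\tilde A3)$ with $\gamma=0$, a node $r$ and a
constant $\lambda>0$ with the following property. If $\lambda_n=\lambda$, then
with probability tending to one as $n\to\infty$, every solution of \eqref{lasso}
selects a node outside $N(r)$.}
\medskip

Here $S_{max}=0$, so this $\lambda_n$ meets the lower bound in \eqref{window} for
all large $n$, and the unrestricted statement would exclude false edges with
probability tending to one. The model is constructed in Appendix~\ref{appB}.

\section{Conclusion}

The selection guarantee for the misclassified Ising model can be read off the
optimality conditions of the estimator, once they are linearized with the
population information matrix. The sample matrix then needs to be accurate only
entry by entry, to order $1/d$, which is why order $d^2\log p$ observations
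suffice. The argument uses nothing about the data beyond their being independent
copies of a vector of signs. Under the same assumptions it therefore also covers
flips that are dependent across nodes.

\begin{appendices}

\section{Proof of Theorem 1}\label{appA}

\subsection{Assumptions}\label{assump}

The following are required at every node $r$, with $S=N(r)$, $Q=Q_r$ and
$z=\tilde x_{\setminus r}$. The complement $S^c$ is taken in $V\setminus\{r\}$,
and a condition on an empty block is vacuous.

\medskip\noindent
\emph{$(\tilde A1)$ Dependency.} $\Lambda_{min}(Q_{SS})\ge C_{min}>0$ and
$\Lambda_{max}(\E zz^T)\le D_{max}$.

\medskip\noindent
\emph{$(\tilde A2)$ Incoherence.} Every row of $Q_{S^cS}Q_{SS}^{-1}$ has $\ell_1$
norm at most $1-\alpha$.

\medskip\noindent
\emph{$(\tilde A3)$ Misclassification.}
$S_{max}\le a^2C_{min}^2/(400D_{max}d)$.

\medskip
The diagonal entries of the matrices in $(\tilde A1)$ show that
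$C_{min}\le1\le D_{max}$.

\subsection{Proof}

Write $\lambda$, $\tilde\lambda$, $C$ for $\lambda_n$, $\tilde\lambda_n$,
$C_{min}$. By the choice of $L$ and by $(\tilde A3)$, the two terms on the left
of \eqref{window} are at most $0.08\,\alpha C/d$ and $0.01\,\alpha C/d$, so the
interval is nonempty.

\paragraph{The event.}
Taken over all $r$, the vectors $W_r$ and matrices $Q^n_r$ have at most $p^3$
entries. Each is an average of $n$ independent variables in $[-2,2]$. By the
inequality of \citet{Hoef}, such an average differs from its mean by more than
$\delta$ with probability at most $2e^{-n\delta^2/8}$. Take
$\delta=a\tilde\lambda/3$. Since \eqref{window} gives
$\log p\le na^2\tilde\lambda^2/256$, the probability that some entry deviates by
more than $\delta$ is at most
\[
2\exp\Big\{\Big(\frac3{256}-\frac1{72}\Big)na^2\tilde\lambda^2\Big\}
\le2\exp(-K\tilde\lambda^2n).
\]
Otherwise, as $S_{max}+\delta\le a\lambda/3$, we have for every $r$
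\begin{equation}\label{event}
\|W_r\|_\infty\le\frac{a\lambda}{3},\qquad
\max_{s,t}|(Q^n_r-Q_r)_{st}|\le\frac{a\lambda}{3}.
\end{equation}

From here on we assume \eqref{event}, fix $r$, and omit it from the notation, so
that $\theta^*$ means $\theta^*_{\setminus r}$. We need one property of the loss,
proved in Appendix~\ref{lemproof}.

\medskip\noindent
\textbf{Lemma.} {\itshape For every $v\in\mathbb{R}^{p-1}$, the gradient
$g=\nabla\ell(\theta^*+v)$ satisfies}
\[
\|g-W-Q^nv\|_\infty\le2\ip{g-W}{v}.
\]

Let $\hat\theta$ be any solution of \eqref{lasso}, and put
\[
v=\hat\theta-\theta^*,\qquad g=\nabla\ell(\hat\theta),\qquad
\varepsilon=\|g-Qv\|_\infty .
\]
Optimality means that $\|g\|_\infty\le\lambda$ and
$g_t\hat\theta_t=-\lambda|\hat\theta_t|$ for all $t$.

\paragraph{Splitting the error.}
Write $v=u+w$, where
\[
w_{S^c}=\hat\theta_{S^c},\qquad w_S=-Q_{SS}^{-1}Q_{SS^c}\hat\theta_{S^c}.
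\]
Then $u_{S^c}=0$ and $(Qw)_S=0$. Hence $Q_{SS}u_S=(Qv)_S$, whose entries are at
most $\lambda+\varepsilon$ in absolute value, and $(\tilde A1)$ gives
\begin{equation}\label{u}
\|u\|_1\le\sqrt d\,\|u\|_2\le\frac{d(\lambda+\varepsilon)}{C}.
\end{equation}
By $(\tilde A2)$ we have $\|w_S\|_1\le(1-\alpha)\|w_{S^c}\|_1$, and so
$\|w\|_1\le(2-\alpha)\|w_{S^c}\|_1$. With optimality this gives
\begin{equation}\label{w}
\ip{g}{w}\le\lambda\|w_S\|_1-\lambda\|w_{S^c}\|_1
\le-\alpha\lambda\|w_{S^c}\|_1\le-a\lambda\|w\|_1 .
\end{equation}

\paragraph{Bounding the residual.}
Since $g-Qv=W+(Q^n-Q)v+(g-W-Q^nv)$,
\begin{align*}
\varepsilon
&\le\frac{a\lambda}{3}+\frac{a\lambda}{3}\|v\|_1+2\ip{g-W}{v}
&&\text{by \eqref{event} and the Lemma}\\
&\le\frac{a\lambda}{3}+a\lambda\|v\|_1+2\ip{g}{v}
&&\text{by \eqref{event}}\\
&\le\frac{a\lambda}{3}+3\lambda\|u\|_1-a\lambda\|w\|_1
&&\text{by \eqref{w} and }\|g\|_\infty\le\lambda\\
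&\le\frac{a\lambda}{3}+\frac{3\alpha}{10}(\lambda+\varepsilon)
&&\text{by \eqref{u} and \eqref{window}.}
\end{align*}
As $\alpha=a(2-\alpha)$, this rearranges to
$(1-\frac{3\alpha}{10})\varepsilon\le(\frac{14}{15}-\frac{3\alpha}{10})a\lambda$.
Therefore $\varepsilon<a\lambda$.

\paragraph{Part (b).}
The matrix $Q$ is positive semidefinite and $\ip{Qu}{w}=\ip{u}{Qw}=0$, so
\eqref{w} yields
\[
0\le\ip{Qw}{w}=\ip{Qv}{w}\le\ip{g}{w}+\varepsilon\|w\|_1
\le(\varepsilon-a\lambda)\|w\|_1 .
\]
Thus $w=0$, and in particular $\hat\theta_{S^c}=0$. Now $v=u$, and \eqref{u}
gives $\|\hat\theta-\theta^*\|_2<2\sqrt d\,\lambda/C$. Any coordinate of
$\theta^*$ of at least this magnitude has a nonzero estimate, with the correct
sign.

\paragraph{Part (a).}
By \eqref{event} and \eqref{window},
$\Lambda_{min}(Q^n_{SS})\ge C-da\lambda/3>0$. By \eqref{derivs}, every block
$\nabla^2\ell(\theta)_{SS}$ is a combination of the same matrices $z_Sz_S^T$ with
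positive weights, so it is positive definite too. The objective is therefore
strictly convex on the vectors supported on $S$. We have shown that every
solution is such a vector, so there is only one. \hfill$\square$

\subsubsection{Proof of Lemma}\label{lemproof}

For real $h,k$, let $\Delta=\tanh(h+k)-\tanh h$. The function $\tanh$ is
increasing and bounded by $1$ in absolute value, and its derivative is
$\sech^2=1-\tanh^2$. So for $s$ between $0$ and $k$,
\[
|\sech^2(h+s)-\sech^2h|\le2|\tanh(h+s)-\tanh h|\le2|\Delta| .
\]
Integrating over $s$ gives $|\Delta-k\sech^2h|\le2|k||\Delta|=2k\Delta$. Now take
$h=\ip{\theta^*}{z}$ and $k=\ip{v}{z}$. As $\|z\|_\infty=1$, \eqref{derivs} gives
\[
\|g-W-Q^nv\|_\infty=\big\|\En[(\Delta-k\sech^2h)z]\big\|_\infty
\le2\En[k\Delta]=2\ip{g-W}{v}.\qquad\square
\]

\section{Proof of the Proposition}\label{appB}

We make $r$ more strongly correlated with a non-neighbor than with any neighbor.
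Parallel paths have this effect in the examples of \citet{BM}. Here we must also
preserve incoherence at every node.

Let $V=\{r,t,t'\}\cup S$ with $|S|=5$, and put $m=\sum_{s\in S}x_s$. For
$\beta>0$ and $0<\rho<1$, take $\gamma=0$ and
\[
P(x)\propto e^{\beta x_rm}\;\rho^{(m^2-1)/8}\;3^{m(x_t+x_{t'})/2}\;
6^{(1-x_tx_{t'})/2}.
\]
This is an Ising model whose only missing edges are $(r,t)$ and $(r,t')$. Summing
over $x_r$, $x_t$ and $x_{t'}$ shows that, for any odd function $\psi$,
\[
\E[(5x_t-m)\psi(m)]=\kappa\sum_{j\in\{1,3,5\}}c_j\cosh(\beta j)\psi(j),
\]
where $\kappa>0$ does not depend on $\psi$ and
\[
c_j=\binom{5}{(5+j)/2}\rho^{(j^2-1)/8}\big[(5-j)3^j-(5+j)3^{-j}-12j\big].
\]
Explicitly, $c_1=-20$, $c_3=(90-\frac{40}{27})\rho$ and
$c_5=-(60+\frac{10}{243})\rho^3$. The sum $\sum_jjc_j$ is negative at $\rho=0$
and positive at $\rho=1/10$. Fix $\rho\in(0,1/10)$ at which it vanishes. Then
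$M=\sum_jj^3c_j=24(c_3+5c_5)>0$, and for all small $\beta>0$,
\begin{align}
\E[(5x_t-m)\,m\sech^2(\beta m)]&=\kappa\big(-M\beta^2/2+O(\beta^4)\big)<0,
\label{neg}\\
\E[(5x_t-m)\tanh(\beta m)]&=\kappa\big(M\beta^3/6+O(\beta^5)\big)>0.
\label{pos}
\end{align}

\paragraph{The assumptions hold.}
Every configuration has positive probability, so each information matrix is
positive definite and $(\tilde A1)$ holds. Since $\gamma=0$, we have $S_{max}=0$
and $(\tilde A3)$ holds. Condition $(\tilde A2)$ is vacuous at the nodes of $S$.
At $t$ and $t'$ it concerns a single row, indexed by $r$. This row tends to zero
with $\beta$, because at $\beta=0$ the state $x_r$ is an independent fair sign.
At $r$, symmetry among the nodes of $S$ makes each of the two rows of
$Q_{S^cS}Q_{SS}^{-1}$ constant, with sum
\[
\frac{\E[5x_t\,m\sech^2(\beta m)]}{\E[m^2\sech^2(\beta m)]}.
\]
This is positive because $\E[x_t\mid m]$ has the sign of $m$, and it is less than
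$1$ by \eqref{neg}. So for a fixed small $\beta$, $(\tilde A2)$ holds at every
node with some $\alpha>0$.

\paragraph{A false edge is selected.}
Since $\E[x_r\mid x_{\setminus r}]=\tanh(\beta m)$, symmetry and \eqref{pos}
allow us to fix $\lambda$ with
\[
0<\E[x_rx_s]<\lambda<\E[x_rx_t]\qquad\text{for all }s\in S.
\]
We have $\nabla\ell_r(0)=-\En[x_rx_{\setminus r}]$. By the law of large numbers,
with probability tending to one,
\[
\|\nabla\ell_r(0)_S\|_\infty<\lambda<|\nabla\ell_r(0)_t| .
\]
By the first inequality and convexity, no vector supported on $S$ has a smaller
objective value in \eqref{lasso} than $0$ does. By the second, $0$ is not a
solution. Hence no solution is supported on $S=N(r)$. \hfill$\square$

\end{appendices}
\end{document}
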